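# A short proof of existence, uniqueness, and convergence of the regularized primal-dual central path

Claude

*Autonomous unpublished manuscript*

**Abstract**

Castro and Cuesta studied the central path of a linear program whose logarithmic barrier carries a convex quadratic regularization. We give a short, self-contained proof of their main result. The path has exactly one point for each barrier parameter at which the regularized primal-dual constraints are strictly feasible (the constraint matrix having full row rank). If this holds for all small parameters and the linear program has an optimal solution, the whole path converges to a strictly complementary primal-dual solution. One identity between two limit points of the path gives both strict complementarity and uniqueness of the limit. Neither the Goldman-Tucker theorem nor the analytic center is used.

*Key words:* interior-point methods, primal-dual central path, regularizations, strict complementarity

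## 1. Introduction

We work with a linear program in standard form,

$$
\min\; c^Tx \quad \text{s. to}\quad Ax=b,\ x\ge 0, \tag{1}
$$

and with its dual,

$$
\max\; b^Ty \quad \text{s. to}\quad A^Ty+z=c,\ z\ge 0. \tag{2}
$$

The matrix $A\in\mathbb R^{m\times n}$ has full row rank. This only serves to make $y$ unique, since deleting redundant rows does not affect $x$ or $z$. Feasible points of (1) and (2) with $x^Tz=0$ are optimal by weak duality, and form a *primal-dual solution*. Such a solution is *strictly complementary* if $x+z>0$.

Let $Q$ be a symmetric positive semidefinite matrix and let $\mu>0$. The regularized barrier, introduced in [4] for diagonal $Q$, is

$$
B_Q(x,\mu)=c^Tx+\mu\Big(\frac12x^TQx-\sum_{i=1}^n\ln x_i\Big).
$$

The KKT conditions for its minimization subject to $Ax=b$ are

$$
Ax=b,\qquad A^Ty-\mu Qx+z=c, \tag{3}
$$

$$
x_iz_i=\mu\quad(i=1,\dots,n),\qquad (x,z)>0. \tag{4}
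$$

Their solutions $(x(\mu),y(\mu),z(\mu))$ form the *regularized primal-dual central path*. The standard central path is the case $Q=0$. We write $\mathcal F^0_\mu$ for the set of solutions of (3) with $(x,z)>0$.

The main result of Castro and Cuesta [3, Theorems 1 and 2] states that, for a solvable problem with $\mathcal F^0_\mu\neq\emptyset$, this path exists, is unique, and converges to a strictly complementary solution. For existence they minimize an auxiliary primal-dual potential and then analyze its multipliers. For strict complementarity they invoke the Goldman-Tucker theorem. Their convergence argument concerns limit points, and it shows that there is only one under the additional condition of [3, Corollary 1]. This last step does need an argument, since paths defined by other convex regularizers can have several limit points [2].

For $Q=0$ the result is classical [1, 9, 10]. The simplest self-contained treatment we know, and the closest to ours, is that of Güler, Roos, Terlaky and Vial [5, 11]. It proves that a limit point is strictly complementary by counting its positive components. A further stage then introduces the analytic center of the optimal set and uses the arithmetic-geometric mean inequality to identify every limit point with it. That stage does not carry over unchanged to $Q\ne0$, where the limit need not be the analytic center [3, Proposition 4]. Another route to convergence, taken in [7] for semidefinite programs, relies on algebraic geometry.

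The aim of this note is to show that the further stage is unnecessary, with or without regularization. We compare two limit points with each other, through identity (8) below. Taking them equal gives strict complementarity. Exchanging them and adding shows that they coincide. The limit therefore never has to be identified, and no strictly complementary solution has to be known in advance.

Several ingredients are borrowed. Minimizing the primal barrier is the classical route to existence [10, 11]. Identity (6) is the usual orthogonality relation, special cases of which appear with $Q$ in [3]. The counting argument is that of [5, 11]; see also [6] on strict complementarity of limit points. Exchanging and adding is the familiar uniqueness device for monotone operators. Our contribution is to apply it to limit points of the path, where the count supplies exactly the constant that it needs.

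Section 2 treats existence and uniqueness. Section 3 treats convergence, and describes the limit as a by-product.

## 2. Existence and uniqueness of the regularized path

**Theorem 1.** *If $\mu>0$ and $\mathcal F^0_\mu\ne\emptyset$, then (3)–(4) has exactly one solution.*

*Proof.* Let $\mathcal P^0=\{x: Ax=b,\ x>0\}$. After eliminating $z_i=\mu/x_i$, the system reads

$$
x\in\mathcal P^0,\qquad \nabla_xB_Q(x,\mu)=A^Ty.
$$

By convexity, such a $y$ exists exactly when $x$ minimizes $B_Q(\cdot,\mu)$ on $\mathcal P^0$, and it is unique because $A$ has full row rank. By strict convexity there is at most one minimizer.

To see that there is one, take $(\bar x,\bar y,\bar z)\in\mathcal F^0_\mu$ and substitute $c=A^T\bar y-\mu Q\bar x+\bar z$. On $\mathcal P^0$ this gives

$$
B_Q(x,\mu)=\text{const}+\frac\mu2(x-\bar x)^TQ(x-\bar x)+\sum_{i=1}^n(\bar z_ix_i-\mu\ln x_i). \tag{5}
$$

The quadratic term is nonnegative. Each term of the sum is bounded below and tends to $+\infty$ as $x_i\to0$ or $x_i\to\infty$. Hence the nonempty set $\{x\in\mathcal P^0: B_Q(x,\mu)\le B_Q(\bar x,\mu)\}$ is compact, and the minimum is attained. $\square$

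## 3. Convergence of the regularized path

In this section we make the following assumption.

**(A)** *Problem (1) has an optimal solution, and there is $\bar\mu>0$ such that $\mathcal F^0_\mu\neq\emptyset$ for $0<\mu\le\bar\mu$.*

It cannot be weakened: the second part is needed for the path to exist, and the first for it to have an optimal limit. It holds for the upper-bounded problems of [3] whenever some feasible point lies strictly between the bounds. Indeed, once slacks are added, the feasible set is compact and the range of $A^T$ contains the all-ones vector, so $z$ in (3) can be made positive. Unbounded feasible sets are also allowed by (A).

Let $(x,y,z)$ be the point of the path with parameter $\mu$, and let $(x',y',z')$ satisfy the linear equations (3) with parameter $\mu'\ge0$. Then

$$
A(x-x')=0,\qquad z-z'=Q(\mu x-\mu'x')-A^T(y-y'),
$$

so $(x-x')^T(z-z')=(x-x')^TQ(\mu x-\mu'x')$. Since $x^Tz=n\mu$, this reads

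$$
x'^Tz+z'^Tx=n\mu+x'^Tz'+(x'-x)^TQ(\mu x-\mu'x'). \tag{6}
$$

We first use (6) to bound the path.

**Proposition 1.** *Under (A), $(x(\mu),y(\mu),z(\mu))$ is bounded for $0<\mu\le\bar\mu$.*

*Proof.* Let $\hat x$ be optimal for (1). Taking $(x',y',z')=(\hat x,0,c)$ and $\mu'=0$ in (6) gives

$$
\mu\big(n+\hat x^TQx-x^TQx\big)=\hat x^Tz+c^T(x-\hat x)\ge0 .
$$

Thus $\|Q^{1/2}x\|^2\le n+\|Q^{1/2}\hat x\|\,\|Q^{1/2}x\|$, and $Q^{1/2}x$ is bounded.

Now fix $(x',y',z')\in\mathcal F^0_{\bar\mu}$ and take $\mu'=\bar\mu$. The right side of (6) is bounded, because it depends on $x$ only through $Q^{1/2}x$. The left side is a combination of the positive numbers $x_i,z_i$ with fixed positive coefficients. Hence $x$ and $z$ are bounded, and so is

$$
y=(AA^T)^{-1}A(c+\mu Qx-z). \tag{7}
$$

$\square$

**Theorem 2.** *Under (A), $(x(\mu),y(\mu),z(\mu))$ converges as $\mu\to0$ to a strictly complementary primal-dual solution of (1) and (2).*

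*Proof.* By (7) we may omit $y$ and study $w(\mu)=(x(\mu),z(\mu))\in\mathbb R^{2n}$. By Proposition 1 it has limit points as $\mu\to0$. Passing to the limit in (3)–(4) shows that each of them is a primal-dual solution.

Let $p=(x^p,z^p)$ and $q=(x^q,z^q)$ be limit points, and let $S_p=\{j:p_j>0\}$. Apply (6) with $(x',z')=p$ and $\mu'=0$, and divide by $\mu$. Since $z_i/\mu=1/x_i$ and $x_i/\mu=1/z_i$ on the path, we get

$$
\sum_{j\in S_p}\frac{p_j}{w_j(\mu)}=n+(x^p-x(\mu))^TQx(\mu).
$$

Let $\mu\to0$ along a sequence for which $w(\mu)\to q$. The right side stays bounded and the terms on the left are positive, so no denominator tends to zero. Therefore

$$
S_p\subseteq S_q\qquad\text{and}\qquad\sum_{j\in S_p}\frac{p_j}{q_j}=n+(x^p-x^q)^TQx^q. \tag{8}
$$

*Take $q=p$.* Then (8) says $|S_p|=n$. Each of the $n$ pairs $(x^p_i,z^p_i)$ has at most one positive entry, so each has exactly one. Thus $p$ is strictly complementary.

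*Exchange $p$ and $q$.* This gives $S_p=S_q$ and a second copy of the equation in (8). Add the two copies and subtract $2|S_p|=2n$:

$$
\sum_{j\in S_p}\frac{(p_j-q_j)^2}{p_jq_j}=-(x^p-x^q)^TQ(x^p-x^q)\le0 .
$$

Hence $p=q$. The path is bounded and has a single limit point, so it converges. $\square$

This completes the proof of the main result. Although the proof did not need to identify the limit, (8) does identify it. Denote the limit by $(x^*,y^*,z^*)$, and put $\mathcal B=\{i:x_i^*>0\}$ and $\mathcal N=\{i:z_i^*>0\}$. For related descriptions of primal limits under general barriers, see [8].

**Corollary 1.** *Assume (A), and set $-\ln 0=+\infty$. Then $x^*$ is the unique minimizer of $\frac12x^TQx-\sum_{i\in\mathcal B}\ln x_i$ on the optimal set of (1). Likewise, $z^*$ is the unique minimizer of $-\sum_{i\in\mathcal N}\ln z_i$ on the optimal set of (2). Thus the dual limit is the analytic center of the dual optimal set, and does not depend on $Q$.*

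*Proof.* By Theorem 2 there is no duality gap, so the primal-dual solutions form the product of the two optimal sets. The derivation of (8) used only that $p$ is a primal-dual solution and that $q$ is a limit point. So (8) holds for every solution $p$, with $q=(x^*,z^*)$.

The inclusion in (8) shows that every solution vanishes outside $S_q$. Hence $\mathcal B$ and $\mathcal N$ do not depend on $Q$, and

$$
\Phi(x,z)=\frac12x^TQx-\sum_{i\in\mathcal B}\ln x_i-\sum_{i\in\mathcal N}\ln z_i
$$

is strictly convex on the solutions where it is finite. Since $|S_q|=n$, the equation in (8) says that $\nabla\Phi(q)^T(p-q)=0$. Therefore $q$ is the unique minimizer of $\Phi$ over the solutions, and this minimization separates in $x$ and $z$. $\square$

As an illustration, take the example of [3] in which $-x_1$ is minimized subject to $x_1+x_3=x_2+x_4=1$ and $x\ge0$, with $Q=\mathrm{diag}(10,20,30,40)$. By Corollary 1 the primal limit is $(1,t,0,1-t)$, where $t$ minimizes $10t^2+20(1-t)^2-\ln t-\ln(1-t)$. This gives $t\approx0.64548$, the value found in [3] by solving the path equations.
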